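# Control sets of multi-input linear control systems on solvable Lie groups with abelian nilradical or nilrank zero

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear control systems with any number of inputs on connected solvable Lie groups of any dimension. We assume the Lie algebra rank condition, and that the nilradical is abelian or the nilrank is zero. If the control fields commute, or the control range is large enough, a control set with nonempty interior exists exactly when certain weights are in convex position. This means that the real weights lie, with their multiplicities, on a level set of a function with positive definite Hessian, and that no other weight has its real part in their convex hull. For unrestricted controls we also characterize controllability, and we show that it is decidable when the group is simply connected and the data are algebraic numbers.

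## 1 Introduction

Linear control systems (LCSs) on Lie groups go back to Markus [Ma] and to Ayala and Tirao [AT]. By a theorem of Jouan [Jo], they and their quotients model all transitive control-affine systems whose vector fields are complete and generate a finite-dimensional Lie algebra.

On a solvable group, much is known once a control set with nonempty interior is available. It is unique, and the system is controllable if the derivation $\mathcal D$ of the drift has purely imaginary spectrum [DS1, ADZ, DS3]. The difficulty is to know whether such a set exists. The ad-rank condition is sufficient. So is the Lie algebra rank condition (LARC), provided that the generalized kernel of $\mathcal D$ in the nilradical generates a compact subgroup [DR, DS2]. Neither hypothesis is necessary, and the search for weaker ones is proposed in [DS3]. The complete answers we know of in the literature treat particular groups of small dimension [DJ, AD, DGO, DKA].

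Da Silva, Grama and Otero Robles [DGO] showed how delicate the question is. They considered one-input systems on the simply connected, solvable, nonnilpotent 3D groups $\mathbb R\ltimes_\theta\mathbb R^2$. When the nilrank is zero, that is, when $\mathcal D$ vanishes on the nilradical, the LARC gives controllability if $e^{t\theta}$ is a spiral. In every other case all control sets have empty interior.

We show that this dichotomy is an instance of a convexity phenomenon, which becomes visible with several inputs. Take distinct nonzero $\mu_1,\dots,\mu_n\in\mathbb C^m$, no two of them conjugate, and consider
$$\dot t=u\in\Omega\subset\mathbb R^m,\qquad \dot v_j=e^{\langle\mu_j,t\rangle}-1, \tag{1}$$
where $v_j$ is real or complex according to $\mu_j$. Let $\Pi$ be the convex hull of $0$ and the real $\mu_j$. For every control range, *(1) is controllable if and only if $0$ and all the real $\mu_j$ are vertices of $\Pi$, and no nonreal $\mu_j$ has its real part in $\Pi$.*

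Our results assume the LARC and hold for systems of *commutative type*, defined by $[\mathcal D\mathfrak g,[\mathfrak g,\mathfrak g]+\mathcal D\mathfrak g]=0$. On a solvable group this holds whenever the nilradical is abelian or the nilrank is zero. The group need not be simply connected, and Jordan blocks are allowed. To each real number $a$ we attach a module $U_a$, and we define its convexity by linear and semidefinite conditions.

Convexity of $U_0$ is necessary for a control set with nonempty interior to exist. It is sufficient if the control fields commute or the range is large enough (Theorem 4.2), and some such proviso is needed. Through a quotient, the test applies to any connected solvable group on which $\mathcal D$ is invertible on the derived algebra of the nilradical (Theorem 4.4).

For unrestricted controls, the identity is interior to a control set if and only if every $U_a$ is convex, and we also obtain a necessary and sufficient condition for controllability (Theorem 5.4). One clause of this condition is automatic when the control fields act semisimply, but in general it encodes the sign of a quartic form. Even so, the condition is decidable for simply connected groups with algebraic data, whereas controllability of general polynomial systems is not (see the introduction of [SLL]). Finally, we determine when some compact range gives controllability. For a prescribed compact range, we characterize controllability only when $\mathcal D$ has purely imaginary spectrum, and under the proviso above.

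The paper is organized as follows. Section 2 introduces the system semigroup, a normal form and the modules $U_a$. Section 3 contains the key step, a classification of the finite-dimensional translation-invariant function spaces in which no nonzero nonnegative function has a zero. Section 4 treats the existence of control sets, and Section 5 treats controllability.

## 2 Preliminaries

In this section we recall the facts we need on LCSs and introduce the class of systems to be studied.

### 2.1 Linear control systems and their semigroups

Let $G$ be a connected Lie group with Lie algebra $\mathfrak g$ of left-invariant vector fields. An LCS is a system
$$\dot g=\mathcal X(g)+Y(u)(g),\qquad Y(u)=\sum_{i=1}^m u_iY_i,\qquad u\in\Omega, \tag{$\Sigma_G$}$$
where $Y_i\in\mathfrak g$ and the flow $\varphi_s$ of $\mathcal X$ consists of automorphisms. The derivation $\mathcal D$ is defined by $(d\varphi_s)_e=e^{s\mathcal D}$. Controls are piecewise constant, and $\Omega\subset\mathbb R^m$ is a convex neighborhood of $0$. They are *unrestricted* if $\Omega=\mathbb R^m$. We write $\mathfrak h$ for the subalgebra generated by the $Y_i$, and $H$ for its connected subgroup.

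**The LARC is assumed throughout:** $\mathfrak g$ is the smallest $\mathcal D$-invariant subalgebra containing the $Y_i$.

We denote the positive and negative orbits of $x$ by $\mathcal O^\pm(x)$. A *control set* is a maximal set $\mathcal C$ such that, for each $x\in\mathcal C$, some forward trajectory from $x$ stays in $\mathcal C$ and $\mathcal C\subset\overline{\mathcal O^+(x)}$. Exact controllability holds in $\operatorname{int}\mathcal C$, and any $x\in\operatorname{int}\mathcal O^+(x)$ is interior to a control set [CK, Section 3.2].

Let $\widehat G=\mathbb R\times G$, with product $(s,g)(s',g')=(s+s',\varphi_{s'}(g)g')$. We identify $g$ with $(0,g)$. This group acts on $G$ on the right by $x\cdot(s,g)=\varphi_s(x)g$.

The pairs $(s,g)$ with $g$ reachable from $e$ in time $s$ form a semigroup $\mathcal S$, and $\mathcal O^+(x)=x\cdot\mathcal S$. It is generated by the one-parameter semigroups with generators $(1,Y(u))$, $u\in\Omega$. By the LARC, $S:=\operatorname{int}\mathcal S$ is dense in $\mathcal S$, and
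$$\overline{\mathcal S}\,S\cup S\,\overline{\mathcal S}\subset S$$
(see [JS, HHL]). We write $S_R$ for $S$ when $\Omega$ is the ball of radius $R$.

**2.1 Lemma:** *It holds that:*

1. *A point is interior to a control set if and only if it is fixed by an element of $S$.*
2. *If $\overline{\mathcal S}$ is transitive on a set on which $\widehat G$ acts, then so is $S$.*
3. *For unrestricted controls, $H\subset\overline{\mathcal S}$ and $S=\bigcup_R S_R$.*

**Proof:** 1. If an element of $S$ fixes $x$, then $x\cdot S$ is an open neighborhood of $x$ in $\mathcal O^+(x)$. Conversely, if $x\in\operatorname{int}\mathcal C$, choose $\sigma\in S$ so close to the identity that $x\cdot\sigma\in\operatorname{int}\mathcal C$, and steer back to $x$.

2. Fix $\sigma\in S$. To take $x$ to $y$, take $x$ to $y\cdot\sigma^{-1}$ and then apply $\sigma$.

3. The elements $\exp(1/n,rY_i)\in\mathcal S$ converge to $\exp rY_i$, which gives $H\subset\overline{\mathcal S}$. Given $\sigma\in S$, choose $\sigma_1\in S_1$ with $\sigma\sigma_1^{-1}\in S$. The latter element comes from a bounded control, so $\sigma\in S_R$ for some $R$. $\square$

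We will use two elementary facts repeatedly.

**2.2 Lemma:**

1. *A nonempty open subsemigroup of a finite-dimensional vector space is either the whole space or contained in a half-space $\{\lambda\ge0\}$, $\lambda\neq0$.*
2. *Let a semigroup of bijections permute the fibers of a map. If it is transitive on the set of fibers, and the stabilizer of one fiber is transitive on that fiber, then it is transitive.*

**Proof:** 1. If there is no such half-space, $0$ is a convex combination of points of the semigroup. By openness the coefficients can be taken rational. Hence the semigroup contains $0$, and so a neighborhood of $0$.

2. Move into the distinguished fiber, move within it, and then move to the target fiber. $\square$

### 2.2 The ideal generated by the drift

Let $\mathfrak d$ be the ideal generated by $\mathcal D\mathfrak g$, and suppose that it is abelian. Put
$$A=\mathcal D|_{\mathfrak d},\qquad \theta_i=\operatorname{ad}(Y_i)|_{\mathfrak d},\qquad \xi_i=\mathcal DY_i,$$
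and write $\theta(t)=\sum t_i\theta_i$ and $\xi(t)=\sum t_i\xi_i$. For $Z\in\mathfrak g$ and $w\in\mathfrak d$ we have $\mathcal D[Z,w]=[Z,\mathcal Dw]$. Thus $A$ commutes with the adjoint action on $\mathfrak d$.

The map $\Lambda(g)=\frac{d}{ds}\big|_{s=0}\varphi_s(g)g^{-1}$ has differential $\mathcal D$ at $e$ and satisfies
$$\Lambda(gg')=\Lambda(g)+\operatorname{Ad}_g\Lambda(g'),\qquad \Lambda(\exp Z)=\int_0^1e^{r\operatorname{ad}Z}\mathcal DZ\,dr. \tag{2}$$
In particular it takes values in $\mathfrak d$, and $\Lambda(\exp w)=Aw$ for $w\in\mathfrak d$.

**2.3 Proposition:** *Let $\mathfrak d$ be abelian. Then the $\xi_i$ generate $\mathfrak d$ under $A,\theta_1,\dots,\theta_m$. The map $(w,h)\mapsto\exp(w)h$ is a surjective submersion $\mathfrak d\times H\to G$, and it sends the solutions of*
$$\dot w=Aw+\Lambda(h),\qquad \dot h=Y(u)(h) \tag{3}$$
*to those of $\Sigma_G$.*

**Proof:** Let $\mathfrak d'$ be the subspace generated by the $\xi_i$. The Leibniz rule gives $\mathcal D\mathfrak h\subset\mathfrak d'$. So $\mathfrak d'+\mathfrak h$ is a $\mathcal D$-invariant subalgebra, and it equals $\mathfrak g$ by the LARC. Then $\mathfrak d'$ is an ideal containing $\mathcal D\mathfrak g$, and $\mathfrak d'=\mathfrak d$.

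Our map is therefore a surjective homomorphism from $\mathfrak d\rtimes H$. For $g=\exp(w)h$, we have $\dot gg^{-1}=\dot w+\operatorname{Ad}_gY(u)$ and $\Lambda(g)=Aw+\Lambda(h)$, which proves the last claim. $\square$

Taking $u=0$ in (3) gives
$$\varphi_s(g)=\exp\Big(\int_0^se^{rA}\Lambda(g)\,dr\Big)g. \tag{4}$$

The coordinate $w$ of a point of $G$ is determined up to the $\operatorname{Ad}(H)$-invariant additive group
$$P=\{w\in\mathfrak d:\ \exp w\in H\}.$$
If $G$ is simply connected, so are $\exp\mathfrak d$ and $G/\exp\mathfrak d$. In that case $H\cap\exp\mathfrak d$ is connected and $P=\mathfrak h\cap\mathfrak d$. In general, each nonzero $\lambda\in\mathfrak d^*$ with $\lambda(P)=0$ defines a continuous open map
$$F_\lambda:G\to\mathbb R,\qquad F_\lambda(\exp(w)h)=\lambda(w).$$

We also use the semigroups
$$M=\{(s,w):(s,\exp w)\in S\},\qquad \mathcal M=\{(s,w):(s,\exp w)\in\overline{\mathcal S}\}$$
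in $\mathbb R\ltimes\mathfrak d$. They act on $\mathfrak d$ by $v\cdot(s,w)=e^{sA}v+w$. The semigroup $M$ is open, $M\mathcal M\cup\mathcal MM\subset M$, and $(s,0)\in\mathcal M$ for $s\ge0$. The second equation of (3) is controllable on $H$, so any element of $S$ can be continued to one with $h=e$. Hence $M\ne\emptyset$.

### 2.3 Systems of commutative type

Let $\mathfrak m$ be the ideal $[\mathfrak g,\mathfrak g]+\mathcal D\mathfrak g$.

**2.4 Definition:** *The system $\Sigma_G$ is of commutative type if $[\mathcal D\mathfrak g,\mathfrak m]=0$.*

In this case $\mathfrak d$ lies in the center of $\mathfrak m$. So $\mathfrak d$ is abelian and the $\theta_i$ commute.

If $\mathfrak g$ is solvable with nilradical $\mathfrak n$, then $\mathfrak m\subset\mathfrak n$, and the condition holds whenever $\mathfrak n$ is abelian. It also holds in nilrank zero, because then $[\mathcal DZ,Z']=\mathcal D[Z,Z']-[Z,\mathcal DZ']=0$ for $Z'\in\mathfrak n$.

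Assume commutative type, and put $\Lambda_t=\int_0^1e^{r\theta(t)}\xi(t)\,dr$ for $t\in\mathbb R^m$. Every element of $H$ has the form $h'\exp Y(t)$, with $h'$ in the commutator subgroup. Thus (2) gives
$$\Lambda(H)=\mathcal D[\mathfrak h,\mathfrak h]+\{\Lambda_t:t\in\mathbb R^m\}. \tag{5}$$

Let $\mathfrak p$ be the smallest $A$-invariant subspace containing $P$ and $\mathcal D[\mathfrak h,\mathfrak h]$. It is $\theta_i$-invariant, since $\theta_i\mathcal DZ=\mathcal D[Y_i,Z]$ for $Z\in[\mathfrak h,\mathfrak h]$. Define
$$U=\mathfrak d/\mathfrak p,\qquad U_a=U/(A-a)U\quad(a\in\mathbb R).$$
We keep the same letters for the induced operators and vectors. In $U$ we have $\theta_i\xi_j=\theta_j\xi_i$, because the difference is $\mathcal D[Y_i,Y_j]$. The $\xi_i$ generate $U_a$ under the $\theta_j$ alone.

## 3 Weights in convex position

In this section we determine when a nonzero linear functional can be nonnegative on all the vectors $\Lambda_t$.

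A *marked module* is a finite-dimensional real vector space $V$, with commuting operators $\theta_1,\dots,\theta_m$ and generators $\xi_1,\dots,\xi_m$ such that $\theta_i\xi_j=\theta_j\xi_i$. Each $U_a$ is a marked module. The operators
$$\widehat\theta_i=\begin{pmatrix}\theta_i&\xi_i\\0&0\end{pmatrix}\quad\text{on }\widehat V=V\oplus\mathbb R$$
commute. Their joint eigenvalues in $\mathbb C^m$ are the *weights* of $V$. They are the joint eigenvalues of the $\theta_i$, together with $0$.

The vector $(0,1)$ is cyclic, and $e^{\widehat\theta(t)}(0,1)=(\Lambda_t,1)$. So $\widehat V^*$ is identified with the translation-invariant space
$$W=\{t\mapsto c+\lambda(\Lambda_t):\ c\in\mathbb R,\ \lambda\in V^*\},$$
and $\widehat\theta_i^{\,*}$ becomes $\partial_i$. The elements of $W$ are sums $\sum p_\mu(t)e^{\langle\mu,t\rangle}$ over the weights, with polynomial coefficients. We call $\mu$ an *exponent* of such a sum if $p_\mu\neq0$. Every finite-dimensional translation-invariant space of smooth functions containing $1$ arises in this way.

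**3.1 Definition:** *A marked module is convex if it satisfies the following two conditions.*

**(C1)** *No nonreal weight has its real part in the convex hull $\Pi$ of the real weights.*

**(C2)** *For each real weight $\alpha$ there are $b\in\mathbb R^m$ and a positive definite symmetric matrix $Q$ such that:*

- *$\langle b,\beta-\alpha\rangle<0$ for every real weight $\beta\neq\alpha$;*
- *on the generalized eigenspace of $\alpha$ in $\widehat V$, with $N_i=\widehat\theta_i-\alpha_i$, the operator $\sum b_iN_i+\frac12\sum Q_{ij}N_iN_j$ is a linear combination of products of three or more of the $N_i$.*

We begin with a form of the classical principle that an oscillating term cannot dominate a nonnegative function.

**3.2 Lemma:** *Let $f=\sum p_\mu e^{\langle\mu,\cdot\rangle}$ be nonnegative on $\mathbb R^m$. Then every vertex of the convex hull of the real parts of its exponents is itself an exponent.*

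**Proof:** Let $\beta$ be a vertex. Choose $b$ with $\langle\operatorname{Re}\mu-\beta,b\rangle<0$ for all exponents with $\operatorname{Re}\mu\ne\beta$. We may also require $\langle\cdot,b\rangle$ to be injective on the set formed by $\beta$ and the exponents. Choose $x$ at which no nonzero $p_\mu$ vanishes. As $s\to+\infty$,
$$f(x+sb)=s^ke^{s\langle\beta,b\rangle}\big(T(s)+o(1)\big),$$
where $T$ is a nonzero real trigonometric polynomial. Its negative part tends to zero.

If $\beta$ is not an exponent, $T$ has mean zero. Then $|T|$ and $T^2$ also have mean zero, contrary to Parseval's identity. $\square$

**3.3 Theorem:** *For a marked module $V$, the following are equivalent:*

(a) *No nonzero $\lambda\in V^*$ satisfies $\lambda(\Lambda_t)\ge0$ for all $t\in\mathbb R^m$.*

(b) *There is a finitely supported probability measure $\nu$, whose support generates a dense subgroup of $\mathbb R^m$, such that $f(t)=\int f(t+y)\,d\nu(y)$ for all $f\in W$ and all $t$.*

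(c) *$V$ is convex.*

**Proof:** (a)$\Rightarrow$(b). By separation, $0$ is interior to the convex hull of the $\Lambda_t$. Let $\nu_0$ be a finitely supported probability measure whose support generates a dense subgroup. For small $\varepsilon>0$ there is a finitely supported probability measure $\nu_1$ with $\int\Lambda_y\,d\nu_1=-\varepsilon\int\Lambda_y\,d\nu_0$. Then $\nu=(\varepsilon\nu_0+\nu_1)/(1+\varepsilon)$ satisfies the identity at $t=0$. Translation invariance of $W$ gives it at every $t$.

(b)$\Rightarrow$(c). Let $\Phi(z)=\int e^{\langle z,y\rangle}d\nu(y)$. Condition (b) says that $\Phi(\widehat\theta)$ is the identity, so $\Phi=1$ at every weight. On $\mathbb R^m$ the Hessian of $\Phi$ is positive definite.

For a real weight $\alpha$, take $b=\nabla\Phi(\alpha)$ and $Q=\nabla^2\Phi(\alpha)$. Strict convexity gives the inequalities in (C2). The Taylor expansion of $\Phi(\alpha+N)=1$ gives the required relation.

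Now let $\beta+i\omega$ be a weight with $\beta\in\Pi$. Then
$$1=\operatorname{Re}\Phi(\beta+i\omega)\le\Phi(\beta)\le1.$$
Hence $e^{i\langle\omega,y\rangle}=1$ on the support of $\nu$, which forces $\omega=0$. This proves (C1).

(c)$\Rightarrow$(a). Let $f\in W$ be nonnegative. By Lemma 3.2, the real parts of its exponents lie in $\Pi$. By (C1), all its exponents are real. We claim that the coefficient $p=p_\alpha$ of each exponent $\alpha$ is a positive constant.

The function $pe^{\langle\alpha,\cdot\rangle}$ belongs to the generalized eigenspace of $\alpha$ in $W$. By (C2), $Lp=0$ for a constant-coefficient operator
$$L=\langle b,\partial\rangle+\tfrac12Q(\partial)+L_3(\partial),$$
where $L_3$ contains only terms of order at least three. Expand in powers of $r$:
$$q_r(x):=p(r^2b+rx)=r^k\pi(x)+\text{lower powers of }r,\qquad \pi\not\equiv0.$$
Fix $x$, put $t=r^2b+rx$, and let $r\to+\infty$. The inequalities in (C2) give
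$$0\le e^{-\langle\alpha,t\rangle}f(t)=q_r(x)+o(1).$$
Therefore $\pi\ge0$.

On polynomials $e^{r^2L}$ is a finite sum, and $e^{r^2L}p=p$. Evaluating at the origin gives
$$p(0)=\Big[\exp\big(\tfrac12Q(\partial_x)+r^2L_3(\partial_x/r)\big)q_r\Big](0)=r^k\big(\mathbb E\,\pi(Z)+o(1)\big),$$
where $Z$ is a centered Gaussian vector with covariance $Q$. As $Q$ is positive definite, $\mathbb E\,\pi(Z)>0$. Hence $k=0$, so $q_r=q_0$ and $p$ is the positive constant $p(0)$.

Thus every nonzero nonnegative $f\in W$ is a positive combination of real exponentials, and has no zero. Since $\Lambda_0=0$ and the $\Lambda_t$ span $V$, (a) follows. $\square$

**3.4 Remark:** The proof shows that, given (C1), condition (C2) says that $\Phi(\widehat\theta)=1$ on the real weight spaces for some function $\Phi$ with positive definite Hessian. Two cases are especially simple.

- If the $\widehat\theta_i$ are semisimple, (C2) says that every real weight is a vertex of $\Pi$.
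- If $m=1$, each weight has a single Jordan block. Then (C2) says that $z\det(z-\theta)$ has at most two real roots, counted with multiplicity. For $\dim V=2$, only spirals are convex, in agreement with [DGO, Theorem 4.4].

**3.5 Remark:** The implication (b)$\Rightarrow$(a) is the maximum principle. Deny [De] described the positive harmonic functions of a given random walk as mixtures of exponentials. The point of Theorem 3.3 is that separate second-order conditions at the real weights, together with (C1), produce one random walk that serves for all of $W$. Quadratic terms play a comparable role in the sufficient condition for small-time controllability of [BP].

## 4 Existence of control sets with nonempty interior

In this section we prove our main result on control sets.

### 4.1 Systems with abelian $\mathfrak d$

The obstruction used in [DGO] is a monotone coordinate. The next proposition, which does not assume solvability, says that for unrestricted controls there is no other.

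**4.1 Proposition:** *Let $\mathfrak d$ be abelian.*

1. *Suppose that a nonzero $\lambda\in\mathfrak d^*$ satisfies $\lambda A=0$, $\lambda(P)=0$, and $\lambda\circ\Lambda\ge0$ on $H$. Then all control sets have empty interior.*
2. *Suppose that all control sets have empty interior. Then some nonzero $\lambda$ satisfies $\lambda A=0$, and $\lambda(w)\ge0$ for all $(s,w)\in\mathcal M$. It follows that $\lambda\circ\Lambda\ge0$ on $H$ and, for unrestricted controls, that $\lambda(P)=0$.*

**Proof:** 1. By (3), $F_\lambda$ is nondecreasing along trajectories. It is therefore constant on each control set, and it is an open map.

2. We first show that if $M$ is transitive on $\mathfrak d/A\mathfrak d$, then a control set with nonempty interior exists.

Suppose that $M$ is transitive on $\mathfrak d/A^k\mathfrak d$ for some $k\ge1$. Its elements with $w\in A^k\mathfrak d$ act by translations on $E=A^k\mathfrak d/A^{k+1}\mathfrak d$. These translations form a nonempty open subsemigroup $T\subset E$.

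Given $v\in A^{k-1}\mathfrak d$, choose $\sigma,\sigma'\in M$ taking $0$ to $v$ and $v$ to $0$, modulo $A^k\mathfrak d$. For $s\ge0$, the element $\sigma(s,0)\sigma'$ translates $E$ by $w_0+sAv$, with $w_0$ independent of $s$. Since $Av$ is arbitrary in $E$, no half-space contains $T$. By Lemma 2.2, $T=E$ and $M$ is transitive on $\mathfrak d/A^{k+1}\mathfrak d$.

For large $k$, the operator $A$ is invertible on $A^k\mathfrak d$, and by induction there is $(\tau,w)\in M$ with $w\in A^k\mathfrak d$. As $M$ is open, we may perturb $\tau$ so that $1-e^{\tau A}$ is invertible on $A^k\mathfrak d$. Then $(\tau,w)$ has a fixed point $v$. By Lemma 2.1, $\exp v$ is interior to a control set.

Under the hypothesis of item 2, therefore, $M$ is not transitive on $\mathfrak d/A\mathfrak d$. Lemma 2.2 gives $\lambda\ne0$ with $\lambda A=0$ and $\lambda(w)\ge0$ on $M$. The map $(s,w)\mapsto\lambda(w)$ is a homomorphism, and $\sigma\rho^n\in M$ for $\sigma\in M$, $\rho\in\mathcal M$ and $n\in\mathbb N$. So it is also nonnegative on $\mathcal M$.

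Given $h\in H$, steer the second equation of (3) from $e$ to $h$, wait for a time $s$, and return to $e$. This yields an element of $\mathcal M$ with $\lambda(w)=c+s\lambda(\Lambda(h))$, where $c$ does not depend on $s$. Hence $\lambda(\Lambda(h))\ge0$. For unrestricted controls, $\mathcal M$ contains the group $\{0\}\times P$, so $\lambda(P)=0$. $\square$

**4.2 Theorem:** *Let $\Sigma_G$ be an LCS of commutative type satisfying the LARC. If it has a control set with nonempty interior, then $U_0$ is convex. Conversely, if $U_0$ is convex, such a control set exists in each of the following cases:*

1. *$\Omega$ contains a sufficiently large ball about $0$, whose radius depends on the system;*
2. *the fields $Y_1,\dots,Y_m$ commute, and $\Omega$ is arbitrary.*

**Proof:** By (5), a functional that is nonnegative on $\Lambda(H)$ vanishes on $\mathcal D[\mathfrak h,\mathfrak h]$. So the functionals in Proposition 4.1(1) are exactly the nonzero $\lambda\in U_0^*$ with $\lambda(\Lambda_t)\ge0$ for all $t$. By Theorem 3.3, they exist precisely when $U_0$ is not convex. This proves necessity, and also sufficiency for unrestricted controls. Case 1 then follows from items 1 and 3 of Lemma 2.1.

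In case 2, suppose that all control sets have empty interior, and take $\lambda$ from Proposition 4.1(2). It suffices to prove $\lambda(P)=0$, since this contradicts the convexity of $U_0$.

Let $p\in P$. As $H$ is abelian, $\exp(\operatorname{Ad}_hp)=\exp p$ for all $h\in H$. The kernel of $\exp|_{\mathfrak d}$ is discrete, so $\theta_ip=0$ for every $i$. Consequently the marked module $\mathfrak d/A\mathfrak d$ has the same set of weights as its quotient $U_0$. By Lemma 3.2 and (C1), the nonnegative function $f(t)=\lambda(\Lambda_t)$ has only real exponents.

Write $\exp p=\exp Y(t_0)$. Then $f(nt_0)=n\lambda(Ap)=0$ for every $n\in\mathbb Z$. A nonzero exponential polynomial in one variable with real exponents has finitely many zeros. Hence $f$ vanishes on $\mathbb Rt_0$.

For small $\varepsilon>0$, apply the control $\pm\varepsilon t_0$ for a time $1/\varepsilon$, starting at $e$. By (3), the endpoint is $\exp(w_\pm\pm p)$, with $\lambda(w_\pm)=0$. Since $\lambda$ is nonnegative on $\mathcal M$, we get $\pm\lambda(p)\ge0$. $\square$

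**4.3 Remark:** The converse needs some hypothesis. On the Engel group consider
$$\dot t=u_1,\qquad \dot x_0=u_2,\qquad \dot x_1=(1+u_2)t,\qquad \dot x_2=(1+u_2)t^2.$$
This LCS is of commutative type and has $\mathfrak h=\mathfrak g$, so $U_0=0$ is convex. Yet $x_2$ is nondecreasing if $u_2\ge-1$ on $\Omega$.

### 4.2 More general solvable groups

For any LCS on a solvable group, $\mathfrak c=[\mathfrak d,\mathfrak m]$ is a $\mathcal D$-invariant ideal contained in $[\mathfrak n,\mathfrak n]$. Let $C$ be its connected subgroup.

**4.4 Theorem:** *Let $\Sigma_G$ satisfy the LARC on a connected solvable group, and suppose that $\mathcal D|_{\mathfrak c}$ is invertible. Then $C$ is closed, and the induced system $\Sigma_{G/C}$ is of commutative type. For every $\Omega$, the system $\Sigma_G$ has a control set with nonempty interior if and only if $\Sigma_{G/C}$ has one.*

**Proof:** Write $G=\widetilde G/\Gamma$, with $\widetilde G$ simply connected. The lifted flow fixes the discrete central subgroup $\Gamma$ pointwise. The connected subgroup $\widetilde C\subset\widetilde G$ with Lie algebra $\mathfrak c$ is closed, nilpotent and simply connected.

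For $\tau$ outside a discrete set, $e^{\tau\mathcal D}-1$ is invertible on $\mathfrak c$. For such $\tau$, the map $\delta_\tau(x)=\varphi_\tau(x)^{-1}x$ is a diffeomorphism of $\widetilde C$ [DS2, Lemma 2.4]. Suppose that $c_n\gamma_n$ converges, with $c_n\in\widetilde C$ and $\gamma_n\in\Gamma$. Then $\delta_\tau(c_n)=\delta_\tau(c_n\gamma_n)$ converges, and so do $c_n$ and $\gamma_n$. Thus $C$ is closed. The quotient system is of commutative type by construction.

The semigroup $S$ projects onto its counterpart $S'$ for the quotient. Indeed, any element of $S'$ is a product of an element of $S'$ and the projection of an element of $S$ close to the identity, and the first factor lifts to $\mathcal S$.

Fixed points project to fixed points. Conversely, suppose that $\sigma\in S$ fixes $xC$. Then $x\sigma x^{-1}=(\tau,c)$ with $c\in C$. By openness we may perturb $\tau$, and then write $c=\varphi_\tau(y)^{-1}y$ with $y\in C$. The perturbed element of $S$ fixes $yx$. Lemma 2.1 completes the proof. $\square$

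**4.5 Remark:** After division by a compact subgroup, the hypothesis of [DS2] makes $\mathcal D$ invertible on $\mathfrak m$. The existence theorem of that paper is thus the case in which Proposition 4.1(2), applied to $G/C$, has no candidate $\lambda$ at all. On a solvable group, the control set obtained in Theorems 4.2 and 4.4 is the only one with nonempty interior [DS3].

## 5 Controllability

In this section we first separate the central and hyperbolic parts of the drift. We then treat unrestricted controls and return to compact ranges.

### 5.1 Reduction to the hyperbolic part

Let $\mathfrak d$ be abelian. Write $\mathfrak d=\mathfrak d^0\oplus\mathfrak d^{\rm hyp}$, where $\mathfrak d^0$ collects the eigenvalues of $A$ with zero real part. Let $\operatorname{pr}$ be the projection onto $\mathfrak d^{\rm hyp}$. Generalizing the projection used in [AD, DGO], set
$$\psi(g)=A^{-1}\operatorname{pr}\operatorname{Ad}_{g^{-1}}\Lambda(g)\in\mathfrak d^{\rm hyp}.$$
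From (2) and $\Lambda\circ\varphi_s=e^{sA}\Lambda$ we get
$$\psi(x\cdot(s,g))=\operatorname{Ad}_{g^{-1}}e^{sA}\psi(x)+\psi(g),\qquad \psi(\exp w)=\operatorname{pr}w.$$
So $\widehat G$ acts affinely on $\mathfrak d^{\rm hyp}$, and $\Sigma_G$ projects to
$$\dot v=(A-\theta(u))v+A^{-1}\operatorname{pr}\xi(u). \tag{6}$$
The fibers of $\psi$ are the cosets $G^0x$ of the closed subgroup $G^0=\psi^{-1}(0)$. This subgroup is connected, being the image of
$$\{(w,h):\operatorname{pr}(Aw+\Lambda(h))=0\}\cong\mathfrak d^0\times H.$$

The next argument follows [DS1, DS3].

**5.1 Proposition:** *Let $\mathfrak d$ be abelian. Then $\Sigma_G$ is controllable if and only if it has a control set with nonempty interior and $S$ is transitive on $\mathfrak d^{\rm hyp}$.*

**Proof:** Necessity is clear. For sufficiency, let $x$ be fixed by an element of $S$. By Lemma 2.2(2), it is enough to show that $S'=xSx^{-1}\cap(\mathbb R\times G^0)$ is transitive on $G^0$. This semigroup contains $\{\tau\}\times B$, for some $\tau>0$ and some neighborhood $B$ of $e$ in $G^0$.

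By (4), $(s,g)$ acts on the abstract group $G^0/\exp\mathfrak d^0$ as right multiplication by $g$. As $G^0$ is connected, $S'$ is transitive on this quotient.

Choose a ball $B_0\subset\mathfrak d^0$ about $0$ with $\exp B_0\subset B$. Products of $n$ elements of $\{\tau\}\times\exp B_0$ take $e$ to $\exp v$ for every $v\in\sum_{j=0}^{n-1}e^{j\tau A}B_0$. They take $\exp v$ to $e$ for every $v\in\sum_{j=1}^{n}e^{-j\tau A}B_0$.

Both increasing sequences of convex sets exhaust $\mathfrak d^0$. Indeed, $e^{\tau A}$ has only eigenvalues of modulus one there, so $\sum_j|\lambda e^{\pm j\tau A}|=\infty$ for every nonzero $\lambda\in(\mathfrak d^0)^*$. Another application of Lemma 2.2(2) finishes the proof. $\square$

**5.2 Theorem:** *Let $\Sigma_G$ be of commutative type and satisfy the LARC, and let $\mathcal D$ have purely imaginary spectrum. Suppose that the control fields commute or that $\Omega$ is large enough. Then $\Sigma_G$ is controllable if and only if $U_0$ is convex.*

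*This applies to systems of nilrank zero on connected solvable groups. For these, $U_0=\mathfrak d/\operatorname{span}P$. If it is not convex, there are infinitely many control sets, all with empty interior.*

**Proof:** Here $\mathfrak d^{\rm hyp}=0$, so the first claim follows from Theorem 4.2 and Proposition 5.1. In nilrank zero, $\mathcal D\mathfrak m=0$. Each point $\exp w$ is then an equilibrium of the drift and lies in a control set. The function $F_\lambda$ of Proposition 4.1(1) is constant on control sets and takes all real values on these points. $\square$

Together with Remark 3.4, this proves the assertion made about system (1).

### 5.2 Unrestricted controls

For $\lambda\in\mathfrak d^*$, define
$$J_\pm(\lambda)=\int_0^\infty\sup_{h\in H}\lambda\big(e^{\pm sA}\Lambda(h)\big)\,ds\in[0,\infty].$$
Functionals on a sum of generalized eigenspaces will be extended by zero on the remaining ones.

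**5.3 Proposition:** *Let $\mathfrak d$ be abelian and $\Omega=\mathbb R^m$.*

1. *The identity is interior to a control set if and only if no real eigenvector $\lambda$ of $A^*$ satisfies $\lambda(P)=0$ and $\lambda\circ\Lambda\ge0$ on $H$.*
2. *The system is controllable if and only if it has a control set with nonempty interior and $J_+(\lambda)=J_-(\lambda)=\infty$ for every nonzero $\lambda\in(\mathfrak d^{\rm hyp})^*$.*

**Proof:** We use the saturation method of [JK]. For $h\in H$ and $s\ge0$, the element $h(s,e)h^{-1}$ lies in $\overline{\mathcal S}$. By (4), $\mathcal M$ therefore contains the one-parameter semigroup with generator $(1,\Lambda(h))$. The generators of one-parameter semigroups in a closed semigroup form a closed convex cone. Hence $\mathcal M$ realizes every trajectory, with piecewise constant input, of
$$\dot w=Aw+k,\qquad k\in K:=\overline{\operatorname{conv}}\,\Lambda(H). \tag{7}$$

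The set $\Lambda(H)$ contains the additive group $AP$, so $K$ contains its span. By (2), the span of $K$ is $\operatorname{Ad}(H)$-invariant and contains the $\xi_i$. Thus $K$ generates $\mathfrak d$ under $A$. Let $\mathfrak q$ be the smallest $A$-invariant subspace containing $P$.

1. If such a $\lambda$ exists, with eigenvalue $a$, then $\dot F_\lambda\ge aF_\lambda$ along trajectories. So $F_\lambda\ge0$ on $\mathcal O^+(e)$, and $e\notin\operatorname{int}\mathcal O^+(e)$.

For the converse we use Brammer's theorem [Br]. It states that if a convex input set contains $0$ and generates the state space under $A$, and no real eigenvector of $A^*$ is nonnegative on it, then the set reachable from $0$ is a neighborhood of $0$. This applies to (7) on $\mathfrak d/\mathfrak q$.

Since $H\subset\overline{\mathcal S}$, there are elements $(s_1,w_1)\in M$ arbitrarily close to the identity. Precede one of them by a trajectory of (7) from $0$ to $-e^{-s_1A}w_1$ modulo $\mathfrak q$. This shows that $M\cap(\mathbb R\times\mathfrak q)\neq\emptyset$.

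The image of this set in $\mathfrak q/A\mathfrak q$ is an open semigroup. It is stable under addition of the group $P$, whose image spans the quotient. By Lemma 2.2 it contains $0$, so some $(s,w)\in M$ has $w\in A\mathfrak q$. By Kalman's theorem, inputs in $\operatorname{span}(AP)$ steer $w$ to $0$. We obtain an element $(\tau,0)\in M$, and Lemma 2.1 applies.

2. The set reachable from $0$ by (7) in $\mathfrak d^{\rm hyp}$ is convex, and the supremum of $\lambda$ on it is $J_+(\lambda)$. The set that can be steered to $0$ is convex, and the supremum of $-\lambda$ on it is $J_-(\lambda)$. If these suprema are always infinite, both sets equal $\mathfrak d^{\rm hyp}$. Sufficiency then follows from Lemma 2.1(2) and Proposition 5.1.

Conversely, let $J_+(\lambda)$ or $J_-(\lambda)$ be finite, with $0\ne\lambda\in(\mathfrak d^{\rm hyp})^*$. For almost all $s$ of one sign, $\lambda e^{sA}$ vanishes on every additive group contained in $\Lambda(H)$. By analyticity it does so for all $s$. Applying this to $AP$, and using that $A$ is invertible on $\mathfrak d^{\rm hyp}$, we get $\lambda(\mathfrak q)=0$.

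Thus $F_\lambda$ is defined. By (3), $F_\lambda\le J_+(\lambda)$ on $\mathcal O^+(e)$ and $F_\lambda\ge-J_-(\lambda)$ on $\mathcal O^-(e)$. So the system is not controllable. $\square$

For a system of commutative type, decompose $U$ according to the joint eigenvalues $(a,\mu)\in\mathbb C\times\mathbb C^m$ of $(A,\theta_1,\dots,\theta_m)$. Let $U^{\rm pol}$ be the part on which $a$ is real and nonzero and $\mu=0$. The component of $\Lambda_t$ in $U^{\rm pol}$ is a polynomial in $t$.

We can now state our main result on controllability.

**5.4 Theorem:** *Let $\Sigma_G$ be an LCS of commutative type with unrestricted controls, satisfying the LARC. The identity is interior to a control set if and only if $U_a$ is convex for every real eigenvalue $a$ of $A$. The system is controllable if and only if the following three conditions hold:*

(i) *$U_0$ is convex.*

(ii) *If $(a,\mu)$ is a joint eigenvalue on $U$ with $\operatorname{Re}a\ne0$ and $\mu\neq0$, then $\operatorname{Re}\mu\ne0$ and $(a,\mu)\notin\mathbb R^{1+m}$.*

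(iii) *For every nonzero $\lambda\in(U^{\rm pol})^*$ and both signs, $\int_0^\infty\sup_t\lambda(e^{\pm sA}\Lambda_t)\,ds=\infty$.*

*Condition (iii) is automatic if the $\theta_i$ vanish on $U^{\rm pol}$, in particular if they are semisimple.*

**Proof:** The first assertion follows from Proposition 5.3(1), formula (5) and Theorem 3.3.

Let $\lambda\in(\mathfrak d^{\rm hyp})^*$ have $J_+(\lambda)$ or $J_-(\lambda)$ finite. By (5) and the end of the preceding proof, $\lambda$ vanishes on $\mathfrak p$. We may therefore work in the hyperbolic part $U^{\rm hyp}$ of $U$. By Theorem 4.2 and Proposition 5.3, we must show that (ii) and (iii) hold if and only if $J_\pm(\lambda)=\infty$ for all nonzero $\lambda\in(U^{\rm hyp})^*$.

Condition (iii) is clearly necessary. Suppose that $(a,\mu)$ violates (ii). Choose a nonzero complex functional $\ell$ with $\ell A=a\ell$ and $\ell\theta_i=\mu_i\ell$. The $\xi_i$ generate $U$, and $\mu_i\ell(\xi_j)=\mu_j\ell(\xi_i)$. So we can normalize $\ell(\xi_i)=\mu_i$, which gives $\ell(\Lambda_t)=e^{\langle\mu,t\rangle}-1$. Whether $\mu$ is imaginary or $(a,\mu)$ is real, the nonzero functional $\lambda=-\operatorname{Re}\ell$ satisfies
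$$\lambda(e^{sA}\Lambda_t)\le2e^{s\operatorname{Re}a}.$$
Hence one of $J_\pm(\lambda)$ is finite.

Now assume (ii) and (iii). We treat $J_+$; for $J_-$, replace $A$ by $-A$. The set
$$\mathcal B=\{\lambda\in(U^{\rm hyp})^*:J_+(\lambda)<\infty\}$$
is a convex cone, invariant under $\lambda\mapsto\lambda e^{rA}$ for $r\ge0$. Put $f_s(t)=\lambda(e^{sA}\Lambda_t)$, so that $\partial_if_s(t)=\lambda(e^{sA+\theta(t)}\xi_i)$. The $\xi_i$ generate $U$ and the dependence on $s$ is analytic. Therefore, for almost every $s$:

- $f_s\ne0$, unless $\lambda=0$;
- the nonzero exponents of $f_s$ are the $\mu\ne0$ on whose generalized eigenspaces $\lambda$ does not vanish.

**Step 1:** $\mathcal B\cap(-\mathcal B)=\{0\}$.

If $\pm\lambda\in\mathcal B$, then $f_s$ is bounded for almost every $s>0$, and so it is a trigonometric polynomial. By (ii) it is constant. As $f_s(0)=0$, we get $\lambda=0$.

**Step 2:** If $\mathcal B\neq\{0\}$, it has a nonzero element that vanishes on all generalized eigenspaces of nonreal eigenvalues of $A$.

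For a nonreal eigenvalue $a$, put $r=\pi/|\operatorname{Im}a|$. The operator $e^{rA}+e^{r\operatorname{Re}a}$ is nilpotent on the generalized eigenspace of $a$. By Step 1, composition with it preserves $\mathcal B\setminus\{0\}$. Apply a high power of each of these operators.

**Step 3:** The element $\lambda$ of Step 2 belongs to $(U^{\rm pol})^*$.

By (ii), every nonzero exponent of $f_s$ is now nonreal and has nonzero real part. For almost every $s>0$ there is a constant $c$ with $c-f_s\ge0$. If $f_s$ had a nonzero exponent, the polytope of Lemma 3.2 would have a nonzero vertex. That vertex would be a nonzero real exponent, which is impossible.

Step 3 contradicts (iii), so $\mathcal B=\{0\}$.

Finally, if the $\theta_i$ vanish on $U^{\rm pol}$ and $0\neq\lambda\in(U^{\rm pol})^*$, then $f_s$ is a nonzero linear function for almost every $s$. So (iii) holds. $\square$

**5.5 Remark:** Condition (iii) cannot be tested one eigenvalue at a time. Let $q$ be a quartic form on $\mathbb R^n$, and write $t=(x,y)\in\mathbb R\times\mathbb R^n$. Let $W_1=\operatorname{span}\{1,x,x^2+y_1\}$, and let $W_2$ be spanned by $1$ and all derivatives, of order $\ge0$, of
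$$p=q+x\Delta q+\tfrac12x^2\Delta^2q.$$
The corresponding marked modules $V_1$ and $V_2$ are convex. Indeed, $W_1$ is annihilated by $\frac12\Delta_{x,y}-\partial_{y_1}$, and $W_2$ by $(\partial_x-\Delta_y)^2+\Delta_y-\partial_x$.

On $\mathbb R^{n+1}\ltimes(V_1\oplus V_2)$, consider $\dot t=u$, $\dot v=Av+\Lambda_t$, with $A=-1$ on $V_1$ and $A=-3$ on $V_2$. Conditions (i) and (ii) hold. Condition (iii) concerns the infimum of $\varepsilon f_1+\varepsilon^3f_2$, where $\varepsilon=e^{\mp s}$, $f_j\in W_j$ and $f_j(0)=0$.

*If $q$ is positive definite, the system is not controllable.* In this case $p\ge c|y|^4-c'x^2$ with $c>0$. So $\varepsilon(x^2+y_1)+\varepsilon^3p\ge-c''\varepsilon^{1/3}$ for small $\varepsilon$, and (iii) fails after a shift in $s$.

*If $q$ takes both signs, the system is controllable.* Suppose that the infimum is integrable as $\varepsilon\to0$. Restriction to $x=0$ excludes quartic and cubic terms from $f_2$. As $\partial_xf_2=\Delta_yf_2$, we get $f_2=Q(y)+x\Delta Q+\ell(y)$, with $Q\ge0$ quadratic and $\ell$ linear. Write $f_1=c_1(x^2+y_1)+c_2x$. At $x=0$, $y=-c_1\varepsilon^{-1}e_1$, the value tends to $-c_1^2$, so $c_1=0$. Boundedness below in $x$ gives $c_2=\Delta Q=0$, and then $Q=\ell=0$. If instead the infimum is integrable as $\varepsilon\to\infty$, we get $f_2\ge0$, so $f_2=0$ by Theorem 3.3, and likewise $f_1=0$.

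Despite this example, the criterion is effective.

**5.6 Theorem:** *Consider LCSs of commutative type with unrestricted controls, satisfying the LARC, on simply connected groups. Suppose that the structure constants, $\mathcal D$ and the $Y_i$ are given by real algebraic numbers. Then an algorithm decides whether a control set with nonempty interior exists, whether the identity is interior to one, and whether the system is controllable.*

**Proof:** Since $P=\mathfrak h\cap\mathfrak d$, the modules and their weights can be computed by linear algebra. Conditions (C1), (C2) and (ii) are decidable by Tarski's theorem. It remains to decide (iii), and we treat the sign $+$.

Let $a_j$ be the eigenvalues of $A$ on $U^{\rm pol}$. Then $f_s(t)=\lambda(e^{sA}\Lambda_t)$ is a polynomial in $\lambda$, $s$, $t$ and $x_j=e^{a_js}$. So $\kappa(s)=\sup_tf_s(t)$ is a semialgebraic function of $s$ and the $x_j$. For fixed $\lambda$, its germ at $+\infty$ is either infinite or an element of the real closure of the Hardy field $\mathbb R(s,e^{a_1s},e^{a_2s},\dots)$ (see [Ro]). A nonzero element of this field is asymptotic to some $cs^qe^{bs}$. Hence $\kappa$ is integrable near $+\infty$ if and only if $s\kappa(s)\to0$.

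We may replace $\lambda$ by $\lambda e^{s_0A}$. So (iii) fails for this sign exactly when there is $\lambda\neq0$ such that, for each $\varepsilon>0$, the formula
$$\forall t:\quad s f_s(t)\le\varepsilon$$
holds for all large $s$. Eliminating $t$ gives a Boolean combination of sign conditions on polynomials in $(\lambda,\varepsilon,s,x)$.

After the substitution $x_j=e^{a_js}$, each polynomial is a combination of distinct germs $s^ke^{bs}$, with coefficients polynomial in $(\lambda,\varepsilon)$. The numbers $b$ are algebraic, so these germs can be effectively ordered by growth. The eventual sign is that of the first nonzero coefficient. The failure of (iii) is therefore a first-order sentence about the reals, and Tarski's theorem applies again. $\square$

### 5.3 Compact control ranges

We finish by determining when bounded controls suffice.

**5.7 Theorem:** *An LCS of commutative type satisfying the LARC is controllable for some compact $\Omega$ if and only if conditions (i)–(iii) of Theorem 5.4 hold and no joint eigenvalue $(a,\mu)$ on $\mathfrak d$ has $\operatorname{Re}a\neq0$ and $\operatorname{Re}\mu=0$.*

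**Proof:** Conditions (i)–(iii) are necessary by Theorem 5.4. A joint eigenvalue of the excluded kind gives a scalar quotient $\dot z=(a-\langle\mu,u\rangle)z+\langle c,u\rangle$ of (6). For compact $\Omega$, the derivative of $|z|$ differs from $(\operatorname{Re}a)|z|$ by a bounded amount. So one of the two orbits of $0$ is bounded.

Conversely, assume the conditions, and let $S$ denote the semigroup for unrestricted controls. It is transitive on $G$. By Theorem 4.2 and Proposition 5.1, it suffices to show that some $S_R$ is transitive on $\mathfrak d^{\rm hyp}$.

We argue along a composition series for $(A,\theta)$. Suppose that some $S_R$ is transitive on $\mathfrak d^{\rm hyp}/E'$. Let $E=E'/E''$ be the next irreducible factor, identified with $\mathbb R$ or $\mathbb C$, and let $(a,\mu)$ be its joint eigenvalue. The elements of $S$ that preserve $E'$ induce a transitive semigroup $T$ of maps $z\mapsto\zeta z+c$ of $E$. It is open in $L\ltimes E$, where
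$$L=\{e^{sa-\langle\mu,t\rangle}:s\in\mathbb R,\ t\in\mathbb R^m\}.$$

Since $\operatorname{Re}\mu\ne0$, we can choose $u$ with $A-\theta(u)$ invertible on $\mathfrak d^{\rm hyp}$ and with $\operatorname{Re}(a-\langle\mu,u\rangle)$ of either sign. Steer (6) from $0$ to the equilibrium of $u$, stay there for a long time, and return. This shows that $T$ has multipliers of modulus both greater and less than $1$. The group $L$ is $\mathbb R_{>0}$, a spiral, or $\mathbb C^*$. Lemma 2.2(1), applied to logarithms, shows that every element of $L$ is a multiplier of $T$.

Choose a real $\zeta\in L\cap(0,1)$. Take $\gamma,\gamma'\in T$ with multipliers $\zeta,\zeta^{-1}$ and fixed points $z_0,z_0'$. Given $v\in E$, take $\delta\in T$ with $z_0\cdot\delta=z_0'+v$, and $\delta'\in T$ whose multiplier is inverse to that of $\delta$. Then $\delta'\gamma^n\delta\gamma'^{\,n}$ is a translation by $\zeta^{-n}(v+o(1))$.

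So the translations in $T$ form an open semigroup contained in no half-space, and $T$ contains the identity. By Lemma 2.1(3), the identity is already induced by an element of some $S_R$. By openness, $S_R$ induces all small translations of $E$, and hence all translations. By Lemma 2.2(2), $S_R$ is transitive on $\mathfrak d^{\rm hyp}/E''$ for large $R$. This completes the induction. $\square$
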